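# ASYMPTOTICALLY EXACT ACCURACY ESTIMATES AND HIGHER-ORDER INTERVALS FOR (LOCAL) CROSS-VALIDATION VIA A DECOUPLED RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\hat h$ be a cross-validation bandwidth, and let $\hat h_0$ minimize the weighted average squared error. Girard (2010) showed that repeated minimization of a randomized GCV criterion reproduces the limit law of $\hat h-\hat h_0$ up to a scale factor. This factor is below 1 for one of his criteria and above 1 for the other. We introduce a randomization with two independent noise vectors for which the factor is 1, and we obtain rates of convergence.

We keep Girard's kernel setting, with a twice continuously differentiable mean and independent errors having all moments. For ordinary cross-validation, the unknown error variances may vary arbitrarily between two positive constants. One simulation consistently estimates the law of $\hat h-\hat h_0$, its variance and the risk regret. If the kernel has a Lipschitz second derivative, the equal-tailed percentile interval for $\hat h_0$ has coverage error $O(n^{-1/5+\eta})$ for every $\eta>0$, although the relative error of $\hat h$ is of order $n^{-1/10}$. A fixed number of simulations suffices, and an explicit correction gives the same rate for one-sided bounds.

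These results follow from theorems on general linear smoothers. They also apply to smoothing splines under conditions on the leverages, on the bias, and on the size and curvature of the risk.

*Key words:* Coverage probability, Cross-validation, Edgeworth expansion, Heteroscedasticity, Kernel regression, Randomized trace, Smoothing spline.

## 1. Introduction

Cross-validation approaches the optimal amount of smoothing very slowly, so a selected bandwidth should come with a statement of its accuracy. The same slowness affects the normal approximations behind such statements: in second order kernel regression, the neglected terms have relative size $n^{-1/10}$. This paper gives a simulation method that has the right limit, and whose intervals also eliminate these terms.

### 1.1. Background and definitions

We observe $y=m+\varepsilon\in\mathbb R^n$. The errors are independent and centered, with covariance $\Sigma=\mathrm{diag}(\sigma_i^2)$. Let $A_h$ be a smoother matrix, let $U=\mathrm{diag}(u_i)$ contain nonnegative weights, and write $\langle p,q\rangle_U=p^TUq$. Omitting the usual factor $1/n$, the loss and the selection criterion are

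$$\Delta(h)=\|A_hy-m\|_U^2,\qquad G(h)=\sum_i u_i\,(y-A_hy)_i^2\;\Xi(\lambda_i(h)).\tag{1.1}$$

Here $\Xi(0)=1$, $\Xi'(0)=2$, and $\Xi''$ is bounded near 0. We allow two choices of $\lambda_i$.

- The choice $\lambda_i=[A_h]_{ii}$ gives ordinary cross-validation when $\Xi(\lambda)=(1-\lambda)^{-2}$.
- The choice $\lambda_i=\mathrm{tr}\,UA_h/\mathrm{tr}\,U$ gives the GCV family. **With this choice we always assume equal variances.**

Let $\hat h_0$ and $\hat h$ be measurable minimizers of $\Delta$ and $G$. For kernel smoothers, $\hat h-\hat h_0$ is asymptotically normal (Härdle, Hall and Marron 1988; Girard 1998).

Girard (2010) estimates this law by simulation, for identically distributed errors. His Theorem 2.2 uses a randomized trace and recovers the law multiplied by a factor $\underline\kappa<1$. For a kernel with $\underline\kappa=0.82$, the nominal 95% percentile interval thus has limiting coverage about 89%. His Theorem 4.1 uses a pilot fit $A_gy$ and the term

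$$\langle\varepsilon^*,A_h(A_gy+\varepsilon^*)-A_gy\rangle_U,\tag{1.2}$$

where the simulated noise $\varepsilon^*$ has the true error variance. The factor is then $\overline\kappa>1$. His Theorem 5.1 obtains the correct asymptotic variance by combining both simulations with a coefficient computed from the kernel.

### 1.2. Summary of results and plan of the article

Let $\hat\varepsilon=y-A_{\hat h}y$ and $\hat\Sigma=\mathrm{diag}(\hat\varepsilon_i^2)$. Given $y$, draw $\varepsilon^*$ and $\varepsilon^{**}$ independently from $\mathcal N(0,\hat\Sigma)$. The *decoupled randomized choice* $h^*$ minimizes

$$G^*(h)=G(h)+2\langle\varepsilon^*,A_h(y+\varepsilon^{**})\rangle_U.\tag{1.3}$$

This involves no unknown variance and no constant specific to the smoother. We write $P_*,E_*,\mathrm{var}_*$ for operations conditional on $y$, and $h^*_\alpha$ for the conditional $\alpha$-quantile of $h^*$.

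We show that the scale factor of $h^*$ is 1. For this choice we also settle three matters that Girard (2010) leaves open for his estimates:

- convergence of moments (his Section 5);
- rates of convergence (his Remark 8.3);
- the number of simulations needed (his Remark 8.4), as far as coverage is concerned.

Section 2 states the kernel result. Sections 3 and 4 give the general conditions and an Edgeworth expansion. Sections 5 and 6 prove the general theorems, and Section 7 applies them to kernels and splines.

### 1.3. Heuristics

Take $\varepsilon\sim\mathcal N(0,\sigma^2I)$, and suppose that $H=-U\,\partial A_h/\partial\log h$ is symmetric. The error in $\hat h$ is driven by $\varepsilon^THy-\sigma^2\mathrm{tr}H$, whose variance is

$$\sigma^2\|Hm\|^2+2\sigma^4\mathrm{tr}H^2=E\big[\sigma^2\|Hy\|^2+\sigma^4\mathrm{tr}H^2\big].\tag{1.4}$$

Apart from the estimation of $\sigma^2$, the bracket is the conditional variance of $\varepsilon^{*T}H(y+\varepsilon^{**})$. The noise already in $y$ supplies half of the trace term, and $\varepsilon^{**}$ supplies the other half.

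Independence of the two simulated vectors has a second benefit. It makes this variable a centered scale mixture of normal variables, so the simulation introduces no skewness.

### 1.4. Comparison with earlier work

The closest work is Girard (2010). Before it, Härdle, Hall and Marron (1988) suggested plug-in normal intervals for $\hat h_0$, and Nychka (1991) studied bootstrap and analytic intervals for splines. These analyses are of first order. The nested cross-validation intervals of Bates, Hastie and Tibshirani (2024), accelerated for splines by Cao and Stringer (2026), concern the value of a prediction error rather than its minimizer. We know of no earlier coverage expansion for $\hat h_0$.

Several ingredients are borrowed. Identity (1.4) is the linear case of the second order Stein formula (Stein 1981; Bellec and Zhang 2021). Residual multipliers come from Wu (1986), and perturbed estimating equations and criteria from Parzen, Wei and Ying (1994) and Jin, Ying and Wei (2001). The cancellation in two-sided intervals and the treatment of finitely many simulations follow Hall (1986, 1992). The level correction is in the spirit of Efron (1987). In Section 4 we condition on all but a small block of variables, as is done for $U$-statistics (Bickel, Götze and van Zwet 1986).

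## 2. Results for kernel regression

Constants $c,C>0$ do not depend on $n$. An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$. We write $X\prec b_n$, or $X=O_\prec(b_n)$, if $\{|X|\le n^\eta b_n\}$ is overwhelming for every $\eta>0$. For nonrandom $X$, this means $X=O(n^\eta b_n)$ for every $\eta>0$.

Let $x_i=F^{-1}((i-0.5)/n)$, where $F$ has density $f$ on $[0,1]$. Put $m_i=m(x_i)$, $u_i=u(x_i)$ and

$$[A_h]_{ij}=\frac1{nhf(x_i)}K\Big(\frac{x_i-x_j}h\Big).$$

All criteria are minimized over $[n^{-1+\epsilon_0},n^{-\epsilon_0}]$, where $0<\epsilon_0<1/5$. We assume the following.

a) The errors are independent and centered, $\sigma_i^2\ge c$, and $\sup_{n,i}E|\varepsilon_i|^k<\infty$ for every $k$.

b) $K$ is symmetric with compact support, $\int K=1$, $\int x^2K>0$, and $K''$ is Hölder continuous with exponent $\gamma\in(0,1]$.

c) $m$ and $f$ belong to $C^2[0,1]$.

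d) $u\ge0$ is $C^1$, its support is a compact subset of $(0,1)$ on which $f>0$, and $\int((mf)'')^2u/f>0$.

These are the assumptions of Girard (2010), without identical distribution of the errors. The last inequality is implicit there, since it makes the constant in the optimal bandwidth finite.

**Theorem 2.1.** *Assume a)–d), with equal variances if $G$ is of the GCV family.*

*(i) Each of the following is $O_\prec(n^{-\gamma/10})$:*

$$\sup_x\big|P_*(h^*-\hat h\le x)-P(\hat h-\hat h_0\le x)\big|,\qquad
\frac{\mathrm{var}_*h^*}{\mathrm{var}(\hat h-\hat h_0)}-1,\qquad
\frac{E_*[G(h^*)-G(\hat h)]}{E[\Delta(\hat h)-\Delta(\hat h_0)]}-1.$$

*(ii) Uniformly in $0<\alpha<1/2$,*

$$P(h^*_\alpha\le\hat h_0\le h^*_{1-\alpha})=1-2\alpha+O_\prec(n^{-(1+\gamma)/10}).$$

*If $h^*_{(1)}\le\dots\le h^*_{(B)}$ are the ordered values of $B$ conditionally independent draws, then, uniformly in $B$ and $1\le j\le B/2$,*

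$$P(h^*_{(j)}\le\hat h_0\le h^*_{(B+1-j)})=1-\frac{2j}{B+1}+O_\prec(n^{-(1+\gamma)/10}).$$

*(iii) For fixed $\alpha\in(0,1)$, the data-driven level $\hat\alpha$ of (6.5) satisfies*

$$P(\hat h_0\le h^*_{\hat\alpha})=\alpha+O_\prec(n^{-(1+\gamma)/10}).$$

For example, when $K''$ is Lipschitz, the range of 39 draws is a 95% interval with coverage error $O(n^{-1/5+\eta})$. Lattice errors are allowed. The proof is completed in Section 7.

## 3. General linear smoothers and their linearization

We now use $t=\log h$, and primes denote derivatives in $t$. The minimizers $\hat t_0,\hat t,t^*$ are taken over a compact interval $\mathcal T\subset[-C\log n,C\log n]$.

Choose an index set $\mathcal I$ such that $U$ and every $UA_t$ vanish outside $\mathcal I\times\mathcal I$, and let $\Pi$ be the coordinate projection on $\mathcal I$. Rows of $A_t$ and residuals with indices outside $\mathcal I$ affect none of our statistics. In the proofs we set these rows to zero and these residuals to $\varepsilon_i$.

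**(C1)** Assumption a) holds, $0\le u_i\le C$, and $|m_i|\le C$.

**(C2)** $A_t$ is $C^2$ in $t$, and $(A_t-\Pi)m=\beta_t+\tilde\beta_t$ with $\beta_t$ nonrandom and $C^2$. Put
$$e_t=\beta_t+A_t\varepsilon,\qquad M(t)=E\|e_t\|_U^2.$$
For $t\in\mathcal T$ and $k=0,1,2$, the matrix $A_t^{(k)}$ has operator norm at most $C$. Its diagonal entries, and the squared Euclidean norms of its rows and columns, are at most $CM(t)/n$ in absolute value. Moreover
$$\|\beta^{(k)}\|^2\le CM,\qquad \|\beta\|_\infty\le C,\qquad \|\beta'\|_\infty+\|\beta''\|_\infty+\|\tilde\beta\|+\|\tilde\beta'\|\le CM/\sqrt n.$$

**(C3)** $M\le n^{1-c}$ on $\mathcal T$, and its minimum $N=M(t_0)$ satisfies $n^c\le N\le n^{1/2-c}$. For a fixed $c_0>0$, the interval $J=[t_0-c_0,t_0+c_0]$ lies in $\mathcal T$. We have $M''\ge cN$ on $J$, and $M\ge(1+c)N$ outside the interior of $J$.

**(C4)** Put $H=-UA'$, $g=-U\beta'$ and $s^2=g^T\Sigma g+2\,\mathrm{tr}(H^T\Sigma H\Sigma)$. On $J$, we have $s^2\ge cN$, $\|H-H^T\|_F\le C$ and
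$$\|A''_t-A''_v\|_F+\|\beta''_t-\beta''_v\|\le C\sqrt N\,|t-v|^\gamma$$
for a fixed $\gamma\in(0,1]$.

The term $\tilde\beta$ absorbs a discretization error. When it is zero, $M$ is the exact risk. Since (C2) gives $|M'|\le CM$, the quantities $M$, $M''$ and $s^2$ are of exact order $N$ on $J$.

Conditions (C1)–(C4) are in force throughout Sections 3–6. Set

$$\mu=M''(t_0),\quad \delta=N^{-1/2},\quad \rho=N/\sqrt n,\quad \omega_1=\delta^\gamma+\rho,\quad \omega_2=\delta^{1+\gamma}+\rho.$$

By Whittle (1960), each $L^k$ norm of a centered linear-quadratic form in independent centered variables with bounded moments is at most a constant times the Euclidean norm of its coefficients. Hence

$$b^T\varepsilon+\varepsilon^TX\varepsilon-\mathrm{tr}X\Sigma\prec\|b\|+\|X\|_F.\tag{3.1}$$

We also apply this conditionally to the simulated normal variables. Three elementary facts are used without further comment.

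- Our bounds are uniform in $t$, and so hold at random $t$. Indeed, the forms involved have Hölder constants polynomial in $n$ and in the norms of the noise vectors, so a union bound over a grid of polynomial size applies.
- For a variable whose moments grow at most polynomially in $n$, a bound $O_\prec$ carries over to its moments and conditional moments.
- By Markov's inequality, an overwhelming event has, for each $k$, conditional probability at least $1-n^{-k}$ on an overwhelming set of $y$.

With $a=-Ue'=g+H\varepsilon$, define the processes

$$D=2\langle e,e'\rangle_U,\qquad T=\varepsilon^Ta-\mathrm{tr}H\Sigma,\qquad T^*=\varepsilon^{*T}(a+H\varepsilon^{**}),\qquad V=a^T\Sigma a+\mathrm{tr}(H^T\Sigma H\Sigma).$$

Note that $ED=M'$ and $EV=s^2$.

**Lemma 3.1.** *We have $\|\hat\varepsilon-\varepsilon\|\prec\sqrt N$ and $\|\hat\varepsilon\|_\infty\prec1$. On $J$, up to errors $O_\prec(\rho\sqrt N)$,*

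$$\Delta'=D,\qquad G'=D+2T,\qquad G^{*\prime}=D+2T-2T^*.\tag{3.2}$$

*With overwhelming probability, the three right sides are strictly increasing on $J$ and the three minimizers are interior to $J$. If $\mathcal G$ is any of the three criteria and $\tilde t$ is its minimizer, then $\tilde t-t_0\prec\delta$, and*

$$\mathcal G'(t)=\mu(t-\tilde t)+O_\prec(\sqrt N\omega_1)\qquad\text{whenever } t-t_0\prec\delta.\tag{3.3}$$

Proof: Let $d=e+\tilde\beta=Ay-\Pi m$ and $r=\varepsilon-d$. For both choices of $\lambda_i$, we have $\sum u_i\sigma_i^2\lambda_i=\mathrm{tr}\,UA\Sigma$. Therefore

$$G=\|\varepsilon\|_U^2+\Delta-2\big(\langle\varepsilon,d\rangle_U-\mathrm{tr}\,UA\Sigma\big)+R,\tag{3.4}$$

where

$$R=\sum_iu_i\Big[(r_i^2-\varepsilon_i^2)(\Xi(\lambda_i)-1)+\varepsilon_i^2(\Xi(\lambda_i)-1-2\lambda_i)+2(\varepsilon_i^2-\sigma_i^2)\lambda_i\Big].$$

On $\mathcal T$ we have $|\lambda_i|+|\lambda_i'|\le CM/n$ and $\|d\|+\|d'\|\prec\sqrt M$. By Cauchy–Schwarz, $\sum|r_i^2-\varepsilon_i^2|+\sum|(r_i^2)'|\prec\sqrt{nM}$. The three parts of $R$, and their derivatives, are therefore $O_\prec$ of $M^{3/2}/\sqrt n$, $M^2/n$ and $M/\sqrt n$ respectively. Thus

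$$|R|+|R'|\prec M^{3/2}/\sqrt n.$$

By (3.1), both $\|e\|_U^2-M$ and the parenthesis in (3.4) are $O_\prec(\sqrt M)$. Also $\Delta-\|e\|_U^2\prec M^{3/2}/\sqrt n$. Up to terms free of $t$, both $\Delta$ and $G$ are then $M(t)(1+O_\prec(n^{-c/2}))$, and (C3) places their minimizers inside $J$.

The residual bounds follow, because $\hat\varepsilon-\varepsilon=-d_{\hat t}$ and $\|d\|_\infty\prec1$ on $J$. They give

$$G^*-G-2\langle\varepsilon^*,m\rangle_U=2\langle\varepsilon^*,d+A\varepsilon^{**}\rangle_U\prec\sqrt M,$$

so $t^*$ is also inside $J$. Differentiating this identity, (3.4) and $\Delta=\|d\|_U^2$ gives (3.2), since $\|\tilde\beta\|+\|\tilde\beta'\|\le C\rho$ on $J$.

By (3.1), each right side of (3.2) is $O_\prec(\sqrt N)$ at $t_0$ and has derivative $M''+O_\prec(\sqrt N)$ on $J$. This proves monotonicity and, since $\mathcal G'(\tilde t)=0$, the bound $\tilde t-t_0\prec\delta$. Finally, (C2) and (C4) give $|M''(t)-\mu|\le CN|t-t_0|^\gamma$. Integrating from $\tilde t$ to $t$ proves (3.3). ■

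Call a nonrandom matrix *regular* if its operator norm is $O(1)$, and its diagonal entries and squared row and column norms are $O(N/n)$. Sums, products and transposes of regular matrices are regular, as are their products with bounded diagonal matrices. On $J$, the matrices $A$, $H$ and $H'$ are regular.

**Lemma 3.2.** *Let $X,Y,X_1,X_2$ be regular. Let $p=p_0+X_1\varepsilon$ and $q=q_0+X_2\varepsilon$, where $p_0,q_0$ are nonrandom, $\|p_0\|+\|q_0\|\le C\sqrt N$ and $\|p_0\|_\infty\le C\rho$. Replacing $\hat\Sigma$ by $\Sigma$ changes each of*

$$p^T\hat\Sigma q,\qquad p^T\hat\Sigma X\hat\Sigma p,\qquad \mathrm{tr}(X\hat\Sigma Y\hat\Sigma),\qquad \mathrm{tr}[(X\hat\Sigma)^3]$$

*by $O_\prec(\rho N)$.*

Proof: We pass from $\hat\Sigma$ to $\mathrm{diag}(\varepsilon_i^2)$, and then to $\Sigma$, one factor at a time. Each change has the form

$$\sum_i(\hat\varepsilon_i^2-\varepsilon_i^2)\chi_i\qquad\text{or}\qquad\sum_i\xi_i\chi_i,\quad \xi_i=\varepsilon_i^2-\sigma_i^2.$$

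For the first two expressions, $\chi_i=p_i\tilde q_i$ with $\|p\|_\infty\prec\rho$ and $\|\tilde q\|\prec\sqrt N$. For the traces, $\chi_i\prec N/n$ by the row and column bounds. In all cases $\|\chi\|\prec\rho\sqrt N$. Lemma 3.1 and Cauchy–Schwarz then bound the changes of the first kind by $O_\prec(\rho N)$.

In a change of the second kind, $\chi_i$ is a polynomial of bounded degree in $\varepsilon$. Let $\chi_i^0$ be its value at $\varepsilon_i=0$. Setting $\varepsilon_i$ to zero changes $p_i$ and $\tilde q_i$ by $O_\prec(N/n)$, and a coefficient $\chi_i$ coming from a trace by $O_\prec(N^2/n^2)$. Hence $\sum|\chi_i-\chi_i^0|\prec\rho\sqrt N$.

To bound $\sum\xi_i\chi_i^0$ we use the standard random-subset decoupling. Let $\Lambda$ contain each index independently with probability $\theta$, and let $\varepsilon^\Lambda$ be $\varepsilon$ with its coordinates in $\Lambda$ set to zero. Then

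$$E_\Lambda\sum_{i\in\Lambda}\xi_i\chi_i(\varepsilon^\Lambda)=\theta\sum_k(1-\theta)^k\sum_i\xi_i\chi_{i,k},$$

where $\chi_{i,k}$ collects the monomials of $\chi_i^0$ that involve exactly $k$ distinct variables.

For fixed $\Lambda$, the summands on the left are independent and centered given $\varepsilon^\Lambda$. The bound on $\|\chi\|$ holds for $\varepsilon^\Lambda$ uniformly in $\Lambda$. Every $L^j$ norm of the left side is therefore $O_\prec(\rho\sqrt N)$. Interpolation at finitely many fixed values of $\theta$ gives the same bound for each $\sum_i\xi_i\chi_{i,k}$. ■

**Lemma 3.3.** *Uniformly on $J$, $E_*T^{*2}=V+O_\prec(\rho N)$, $V=s^2+O_\prec(\sqrt N)$, and*

$$\sup_x\big|P_*(T^*\le x\sqrt V)-\Phi(x)\big|\prec\delta^2+\rho.$$

Proof: The bound on $V-s^2$ is (3.1). Given $y$ and $\varepsilon^{**}$, the variable $T^*$ is centered normal with variance

$$Y=(a+H\varepsilon^{**})^T\hat\Sigma(a+H\varepsilon^{**}).$$

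Lemma 3.2 gives $E_*Y=V+O_\prec(\rho N)$, and the conditional form of (3.1) gives $\mathrm{var}_*Y\prec N$.

For all $x$ and all $v\ge0$,

$$\big|P(\mathcal N(0,v)\le x)-\Phi(x)+\tfrac12x\phi(x)(v-1)\big|\le C(v-1)^2.$$

This is Taylor's formula for $v\ge1/2$, and is trivial otherwise. Take $v=Y/E_*Y$ and apply $E_*$. The linear term vanishes, leaving $O_\prec(\delta^2)$. Replacing $E_*Y$ by $V$ costs $O_\prec(\rho)$. ■

## 4. An Edgeworth expansion without Cramér's condition

Put $\iota=\sqrt{N/n}$, so that $\iota\le\rho$. Call $W=b^T\varepsilon+\varepsilon^TX\varepsilon-\mathrm{tr}X\Sigma$ a *standard form* if $\sqrt NX$ is symmetric and regular, $\|b\|\le C$ and $\|b\|_\infty\le C\iota$. Then $\|X\|_F\le C$ and $\|X\|_{op}\le C\delta$.

For linear-quadratic forms with symmetric matrices, write

$$[W_1,W_2]=b_1^T\Sigma b_2+2\,\mathrm{tr}(X_1\Sigma X_2\Sigma),\qquad \kappa(W)=6b^T\Sigma X\Sigma b+8\,\mathrm{tr}[(X\Sigma)^3].$$

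These are the covariance and the third cumulant when $\varepsilon$ is Gaussian.

**Lemma 4.1.** *Let $Z,W_1,\dots,W_4$ be standard forms with $[Z,Z]=1+O(\delta^2)$, and let $S=Z+\delta(W_1W_2+W_3W_4)$. Put*

$$k_1=\delta([W_1,W_2]+[W_3,W_4]),\qquad k_3=\kappa(Z)+6\delta([Z,W_1][Z,W_2]+[Z,W_3][Z,W_4]),$$

$$\Psi(x)=\Phi(x)-\phi(x)\{k_1+k_3(x^2-1)/6\}.$$

*Then $k_1,k_3=O(\delta)$ and $\sup_x|P(S\le x)-\Psi(x)|\prec\delta^2+\iota$.*

Proof: The bounds on $k_1,k_3$ are immediate. The diagonal of $X$ contributes $O_\prec(\iota)$ to a standard form, and $O(\iota)$ to $[\cdot,\cdot]$ and $\kappa$. Since $\Psi'$ is bounded, we may delete all five diagonals, after which $[Z,Z]=1+O(\delta^2+\iota)$. Let $\nu_i$ be the sum of $|b_i|+\|X_{i\cdot}\|$ over the five forms. Then $\sum\nu_i^2\le C$ and $\max\nu_i\le C\iota$.

Fix a small $\eta>0$. The Fourier–Stieltjes transform of $\Psi$ is
$$\psi(\tau)=e^{-\tau^2/2}\{1+i\tau k_1+(i\tau)^3k_3/6\}.$$
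Esseen's smoothing inequality (Feller 1971, Section XVI.3) bounds the required distance by

$$C\int_{|\tau|\le n^{-\eta}/\iota}\big|Ee^{i\tau S}-\psi(\tau)\big|\frac{d\tau}{|\tau|}+Cn^\eta\iota.\tag{4.1}$$

*The range $|\tau|\le n^\eta$.* Replace the $\varepsilon_i$, one at a time, by normal variables with the same variances. As a function of $\varepsilon_i$, $S$ is a quadratic polynomial. Its linear and quadratic coefficients are $O(\nu_i)$ and $O(\nu_i^2)$ in every $L^k$. Taylor's formula to third order shows that $Ee^{i\tau S}$ changes in total by at most
$$C(\tau^2+|\tau|^3)\sum_i\nu_i^3\le C(\tau^2+|\tau|^3)\iota.$$

Now let $\varepsilon$ be Gaussian, and rescale so that $\Sigma=I$. For $k\ge2$, the $k$th cumulant of a form is
$$2^{k-1}(k-1)!\,\mathrm{tr}X^k+2^{k-3}k!\,b^TX^{k-2}b.$$
For a standard form, this is at most $k!\,C^k\delta^{k-2}$ in absolute value. Hence

$$Ee^{i\tau Z}=e^{-\tau^2/2}\{1+(i\tau)^3\kappa(Z)/6\}+O\big(\tau^2(1+|\tau|)^4(\delta^2+\iota)\big).$$

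Apply the cumulant series also to $W=\tau Z+\zeta_1W_1+\zeta_2W_2$, with complex $|\zeta_j|\le(1+|\tau|)^{-1}$. It gives $Ee^{iW}=e^{-[W,W]/2}+O(\delta(1+|\tau|)^3)$. Cauchy's estimate for the mixed derivative at $\zeta_1=\zeta_2=0$ then yields

$$E(W_1W_2e^{i\tau Z})=e^{-\tau^2/2}\big([W_1,W_2]-\tau^2[Z,W_1][Z,W_2]\big)+O\big((\delta+\iota)(1+|\tau|)^5\big).$$

The same holds for $W_3W_4$. Moreover

$$Ee^{i\tau S}=Ee^{i\tau Z}+i\tau\delta E\{(W_1W_2+W_3W_4)e^{i\tau Z}\}+O(\tau^2\delta^2).$$

This range therefore contributes $O(n^{6\eta}(\delta^2+\iota))$ to (4.1).

*The range $n^\eta\le|\tau|\le n^{-\eta}/\iota$.* We return to the original errors. Put $\theta=n^{\eta/2}/\tau^2$, so that $n^{5\eta/2}\iota^2\le\theta\le n^{-3\eta/2}$. There is a nonrandom index set $\Lambda$ such that, for all five forms,

$$\sum_{i\in\Lambda}\nu_i^2\le C\theta,\qquad\|X_{\Lambda\Lambda}\|_F\le C\theta,\qquad\|X_{\Lambda\cdot}\|_{op}^4\le C(\theta^2\delta^2+\theta\iota^2),\tag{4.2}$$

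and such that $\|b_\Lambda\|^2+\|X_{\Lambda\cdot}\|_F^2\ge c\theta$ for the form $Z$.

To find it, select indices independently with probability $\theta$. Markov's inequality gives (4.2) with probability at least $1/2$. For the third bound, use $\|X_{\Lambda\cdot}\|_{op}^4\le\|(X^2)_{\Lambda\Lambda}\|_F^2$, whose mean is at most $\theta^2\|X^2\|_F^2+\theta\sum\nu_i^4$. The quantity to be bounded below has mean of order $\theta$ and variance $O(\theta\iota^2)=o(\theta^2)$, so Chebyshev's inequality applies.

Split each form according to its degree in $(\varepsilon_i)_{i\in\Lambda}$. By (4.2), the parts of degree 0, 1 and 2 are $O_\prec(1)$, $O_\prec(\sqrt\theta)$ and $O_\prec(\theta)$. Thus

$$S=S_0+\sum_{i\in\Lambda}L_i\varepsilon_i+R,\qquad R\prec\theta,\qquad\max_i|L_i|\prec\iota,$$

where $S_0$ and $L$ depend only on the coordinates outside $\Lambda$.

With $b,X$ the coefficients of $Z$, put $\ell=b_\Lambda+2X_{\Lambda\Lambda^c}\varepsilon_{\Lambda^c}$. Then $\|L-\ell\|\prec\delta\sqrt\theta$ and $E\|\ell\|^2\ge c\theta-C\theta^2$. By (3.1) and (4.2),

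$$\|\ell\|^2-E\|\ell\|^2\prec\|X_{\Lambda\cdot}\|_{op}\sqrt\theta\le C\theta(\delta^2+n^{-5\eta/2})^{1/4}.$$

With overwhelming probability, therefore, $\tau^2\|L\|^2\ge cn^{\eta/2}$ and $\max|\tau L_i|\le n^{-\eta/2}$.

Expand $e^{i\tau R}$ in its Taylor polynomial of degree $k-1$. Since $|\tau|\theta\le n^{-\eta/2}$, the expected remainder is $O_\prec(n^{-k\eta/2})$. The polynomial is a sum of polynomially many monomials, each involving at most $4k$ coordinates in $\Lambda$. Their coefficients depend on the other coordinates and have polynomially bounded moments.

Condition on these other coordinates. By a), $|Ee^{iv\varepsilon_i}|\le e^{-cv^2}$ for small $|v|$. On the overwhelming event above, the conditional expectation of a monomial times $\exp(i\tau\sum L_i\varepsilon_i)$ thus has modulus at most

$$C\exp\{-c\tau^2(\|L\|^2-4k\max_iL_i^2)\}\le C\exp(-cn^{\eta/2}).$$

It is bounded by a constant elsewhere. As $k$ is arbitrary, $Ee^{i\tau S}$ is smaller than every power of $1/n$, uniformly on this range. So is $\psi(\tau)$. Since $\eta$ is arbitrarily small, (4.1) proves the lemma. ■

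We record which forms are standard. At $t_0$, where $ED=0$, the linear coefficients of $T$, $T'$, $V-s^2$ and $D$ are

$$g,\qquad g',\qquad 2H^T\Sigma g,\qquad -2(A^Tg+H^T\beta).$$

Each has Euclidean norm $O(\sqrt N)$ and entries $O(\rho)$, by (C2) and Cauchy–Schwarz. The corresponding matrices are the symmetric parts of $H$, $H'$, $H^T\Sigma H$ and $-2A^TH$. All four forms are therefore standard after division by $\sqrt N$. Since $\|H-H^T\|_F\le C$, we also have

$$[T,T]=s^2-\tfrac12\|\Sigma^{1/2}(H-H^T)\Sigma^{1/2}\|_F^2=s^2+O(1).\tag{4.3}$$

## 5. Estimating the law of $\hat h-\hat h_0$ and the risk regret

**Theorem 5.1.** *Under (C1)–(C4), the three quantities in Theorem 2.1(i) are $O_\prec(\omega_1)$.*

Proof: Evaluate $T,T^*,s$ at $t_0$. Taking $t=t_0$ in (3.2) and (3.3) gives

$$\hat t_0-\hat t=2T/\mu+O_\prec(\delta\omega_1),\qquad t^*-\hat t=2T^*/\mu+O_\prec(\delta\omega_1).\tag{5.1}$$

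All three minimizers are within $O_\prec(\delta)$ of $t_0$. With $\varsigma=2e^{t_0}s/\mu$, it follows that

$$(\hat h_0-\hat h)/\varsigma=T/s+O_\prec(\omega_1),\qquad(h^*-\hat h)/\varsigma=T^*/s+O_\prec(\omega_1).\tag{5.2}$$

Apply Lemma 4.1, with all $W_j=0$, to the first variable, and Lemma 3.3 to the second. Their distribution functions, conditional on $y$ for the second, are within $O_\prec(\omega_1)$ of $\Phi$. Symmetry of the normal law gives the first assertion.

Integrating (3.3) and using (5.1), we obtain

$$\Delta(\hat t)-\Delta(\hat t_0)=2T^2/\mu+O_\prec(\omega_1),\qquad G(t^*)-G(\hat t)=2T^{*2}/\mu+O_\prec(\omega_1).\tag{5.3}$$

The bandwidths lie in $[n^{-C},n^C]$, and all variables in (5.2) and (5.3) have polynomially bounded moments. We may therefore take moments in these expansions. We have $ET=E_*T^*=0$. Also $ET^2=[T,T]+O(N\iota)$, since only the diagonal of $H$ brings in third and fourth moments. Lemma 3.3 gives $E_*T^{*2}=s^2(1+O_\prec(\omega_1))$.

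Both variances are thus $\varsigma^2(1+O_\prec(\omega_1))$. Both expected excesses are $2s^2/\mu+O_\prec(\omega_1)$, and $2s^2/\mu$ is of exact order 1. ■

## 6. Coverage of the percentile intervals

The coverage error is smaller than the distributional error bounded in Theorem 5.1. The reason is that the simulation studentizes the derivative of the criterion separately at each bandwidth, and in particular at $\hat h_0$.

Put $Z(t)=T(t)/s(t)$ and $z_\alpha=\Phi^{-1}(\alpha)$. With all terms evaluated at $t_0$, define

$$k_1=-\frac{[T,V]}{2s^3}-\frac{[Z',D]}\mu,\qquad k_3=\frac{2\,\mathrm{tr}[(H\Sigma)^3]}{s^3}.\tag{6.1}$$

Both are $O(\delta)$.

**Theorem 6.1.** *Under (C1)–(C4), uniformly in $\alpha\in(0,1)$,*

$$P(\hat h_0\le h^*_\alpha)=\alpha-\phi(z_\alpha)\{k_1+k_3(z_\alpha^2-1)/6\}+O_\prec(\omega_2),\tag{6.2}$$

*and the same holds with strict inequality on the left. Both coverage statements of Theorem 2.1(ii) hold with error $O_\prec(\omega_2)$.*

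Proof: *Step 1: reduction to a pivot.* The function $\Theta=D+2T-2T^*$ is strictly increasing on $J$ with overwhelming probability. By (3.2), $\Theta(t^*)$ and $D(\hat t_0)$ are $O_\prec(\rho\sqrt N)$. Hence $\hat t_0-t^*$ has the sign of

$$\Theta(\hat t_0)-\Theta(t^*)=2\{T(\hat t_0)-T^*(\hat t_0)\}+O_\prec(\rho\sqrt N).$$

Given $y$, the point $\hat t_0$ is fixed. By Lemma 3.3, both $P_*(t^*\le\hat t_0)$ and $P_*(t^*<\hat t_0)$ therefore equal

$$\Phi\Big(T(\hat t_0)\big/\sqrt{V(\hat t_0)}\Big)+O_\prec(\delta^2+\rho).\tag{6.3}$$

*Step 2: expansion of the pivot.* Terms without an argument are now evaluated at $t_0$. By (3.2) and (3.3), $\hat t_0-t_0=-D/\mu+O_\prec(\delta\omega_1)$. For $t-t_0\prec\delta$, (3.1) and (C4) give

$$Z'(t)-Z'\prec\delta^\gamma,\qquad V(t)/s^2(t)-V/s^2\prec\delta^2.$$

Consequently the pivot in (6.3) equals $S+O_\prec(\omega_2)$, where

$$S=Z-Z\,\frac{V-s^2}{2s^2}-\frac{Z'D}\mu.$$

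Lemma 4.1 applies with

$$W_1=Z,\qquad W_2=-\frac{V-s^2}{2\delta s^2},\qquad W_3=Z',\qquad W_4=-\frac D{\delta\mu}.$$

Its first coefficient is the $k_1$ of (6.1). To find the other, note that replacing $H$ by $H^T$ in the trace of a product with a regular matrix costs $O(\sqrt N)$. Up to errors of that order,

$$[T,T']=ss',\qquad [T,V]=2g^T\Sigma H\Sigma g+2\,\mathrm{tr}[(H\Sigma)^3],\qquad\kappa(T)=6g^T\Sigma H\Sigma g+8\,\mathrm{tr}[(H\Sigma)^3].\tag{6.4}$$

The first identity and (4.3) give $[Z,Z']=O(\delta)$. The other coefficient in Lemma 4.1 is therefore

$$\frac{\kappa(T)-3[T,V]}{s^3}+O(\delta^2)=\frac{2\,\mathrm{tr}[(H\Sigma)^3]}{s^3}+O(\delta^2).$$

The terms involving $g$ have cancelled. We conclude that $P(S\le x)=\Psi(x)+O_\prec(\omega_2)$ uniformly in $x$, with $\Psi$ formed from (6.1).

*Step 3: coverage.* By the definition of a quantile,

$$\{P_*(t^*\le\hat t_0)<\alpha\}=\{\hat h_0<h^*_\alpha\}\subset\{\hat h_0\le h^*_\alpha\}\subset\{P_*(t^*<\hat t_0)\le\alpha\}.$$

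Both conditional probabilities are $\Phi(S)+O_\prec(\omega_2)$. The function $\alpha\mapsto\Psi(z_\alpha)$ has derivative $O(1+|z_\alpha|^3)$. It thus varies by $O(l\log^{3/2}(1/l))$ on any interval of small length $l$. This proves (6.2) in both forms.

The correction in (6.2) is the same at $\alpha$ and at $1-\alpha$, so subtraction gives the two-sided result.

For $B$ draws, represent $h^*_{(j)}$ as the conditional quantile at level $\upsilon_{(j)}$. Here the $\upsilon_{(j)}$ are the order statistics of $B$ uniform variables independent of $y$. Integrate (6.2) over these levels. Since $E\upsilon_{(j)}=j/(B+1)$ and $\upsilon_{(B+1-j)}$ has the law of $1-\upsilon_{(j)}$, the corrections cancel again. ■

For one-sided bounds we estimate $k_1$ and $k_3$. In the following definitions, $A$ and $H$ without a subscript are evaluated at $\hat t$. Put $t_1=\hat t+\mathrm{var}_*^{1/2}(t^*)$ and

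$$\hat s^2(t)=(H_ty)^T\hat\Sigma H_ty+\mathrm{tr}(H_t^T\hat\Sigma H_t\hat\Sigma),$$

$$\hat\Gamma(t)=(H_ty)^T\hat\Sigma(A^THy-H^T\hat\varepsilon)+\mathrm{tr}(H_t^T\hat\Sigma H^T\hat\Sigma),$$

$$\hat k_1=-\frac{(Hy)^T\hat\Sigma H\hat\Sigma Hy}{\hat s^3(\hat t)}+\frac2{G'(t_1)}\Big\{\frac{\hat\Gamma(t_1)}{\hat s(t_1)}-\frac{\hat\Gamma(\hat t)}{\hat s(\hat t)}\Big\},\qquad
\hat k_3=\frac{2\,\mathrm{tr}[(H\hat\Sigma)^3]}{\hat s^3(\hat t)}.$$

Set both estimates to zero if either is undefined. The corrected level is

$$\hat\alpha=\Phi\big(z_\alpha+\hat k_1+\hat k_3(z_\alpha^2-1)/6\big).\tag{6.5}$$

**Theorem 6.2.** *Under (C1)–(C4), for each fixed $\alpha\in(0,1)$,*

$$P(\hat h_0\le h^*_{\hat\alpha})=\alpha+O_\prec(\omega_2).$$

Proof: We first show that $\hat k_j-k_j\prec\omega_2$ for $j=1,3$. Consider $\hat s^2$, $\hat\Gamma$ and the two numerators over $\hat s^3$. By Lemma 3.2, dropping $\tilde\beta,\tilde\beta'$ and replacing $\hat\Sigma$ by $\Sigma$ changes each of them by $O_\prec(\rho N)$. The resulting expressions are within $O_\prec(\sqrt N)$ of their means at fixed arguments, and these means are Lipschitz with constant $CN$.

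This settles $\hat k_3$. It also settles the first term of $\hat k_1$, because (6.4) gives $E(a^T\Sigma H\Sigma a)=[T,V]/2+O(\sqrt N)$.

After these replacements, $\hat s^2$ becomes $V$, and $\hat\Gamma(t)$ becomes $\Gamma(t,\hat t)$, where

$$\Gamma(t,v)=a_t^T\Sigma\{A_v^Ta_v+H_v^T(e_v-\varepsilon)\}+\mathrm{tr}(H_t^T\Sigma H_v^T\Sigma).$$

Direct calculation gives

$$E\Gamma(t,v)=g_t^T\Sigma(A_v^Tg_v+H_v^T\beta_v)+\mathrm{tr}\{H_t^T\Sigma(A_v^TH_v+H_v^TA_v)\Sigma\}=-\tfrac12[T(t),D(v)].$$

Each of $\Gamma,\partial_t\Gamma,V,V'$ is within $O_\prec(\sqrt N)$ of its mean. These means are $O(N)$ and are $\gamma$-Hölder with constant $CN$. Hence, for $t-t_0\prec\delta$,

$$\partial_t\frac{\Gamma(t,\hat t)}{\sqrt{V(t)}}=-\tfrac12[Z',D]+O_\prec(\sqrt N\delta^\gamma).$$

By (5.1), $t_1-\hat t$ is of exact order $\delta$ with overwhelming probability. The braces in $\hat k_1$ therefore equal

$$-\tfrac12[Z',D](t_1-\hat t)+O_\prec(\delta^\gamma+\rho\sqrt N).$$

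By (3.3), $G'(t_1)=\mu(t_1-\hat t)(1+O_\prec(\omega_1))$, which is of order $\sqrt N$. The second term of $\hat k_1$ is thus $-[Z',D]/\mu+O_\prec(\omega_2)$, as required.

It follows that $\hat\alpha=\alpha_1+O_\prec(\omega_2)$, where $\alpha_1$ is the nonrandom level obtained by using $k_1,k_3$ in (6.5). Monotonicity of quantiles and (6.2) give coverage $\Psi(z_{\alpha_1})+O_\prec(\omega_2)$. Taylor's formula gives $\Psi(z_{\alpha_1})=\alpha+O(\delta^2)$. ■

## 7. The kernel and smoothing spline settings

**Proof of Theorem 2.1:** We verify (C1)–(C4), of which (C1) is immediate. Let $\mathcal I$ index the design points in a small closed neighborhood of the support of $u$, contained in $(0,1)$, on which $f\ge c$. This choice is admissible for large $n$.

*Matrices.* Put $K_0=K$ and $K_{k+1}(x)=-\frac{d}{dx}\{xK_k(x)\}$. Then $A^{(k)}$ is the smoother with kernel $K_k$. Its entries are $O(1/nh)$, and each row and column has $O(nh)$ nonzero entries. Its operator norm is therefore bounded, and its squared row and column norms are $O(1/nh)$.

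Since $K_2$ is $\gamma$-Hölder, $\|A''_t-A''_v\|_F\le Ch^{-1/2}|t-v|^\gamma$ for bounded $|t-v|$. Since $K_1$ is symmetric and $u/f$ is Lipschitz, $H-H^T$ has entries $O(1/n)$ on the same band. Hence $\|H-H^T\|_F^2=O(h)$.

*Bias.* For $i\in\mathcal I$, define

$$\beta_i=\frac1{hf(x_i)}\int K\Big(\frac{x_i-x}h\Big)m(x)f(x)\,dx-m(x_i),$$

and put $\beta_i=0$ otherwise. Then $\tilde\beta_i$ and $\tilde\beta_i'$ are quadrature errors for functions of total variation $O(1/h)$. The empirical distribution function of the design is within $1/(2n)$ of $F$, so both errors are $O(1/nh)$.

Let $R_i(x)=(mf)(x_i-x)-(mf)(x_i)+x(mf)'(x_i)$, where primes on $mf$ denote spatial derivatives. For $k=0,1,2$, uniformly in $i\in\mathcal I$ and $h$,

$$\beta_i^{(k)}=\frac1{hf(x_i)}\int K_k(x/h)R_i(x)\,dx=2^{k-1}h^2\,\frac{(mf)''(x_i)}{f(x_i)}\int x^2K+o(h^2).$$

Here we used $\int x^2K_k=2^k\int x^2K$. Since $|R_i(x)|\le Cx^2$, the integral formula also shows that $\beta_i''$ is locally $\gamma$-Hölder in $t$ with constant $Ch^2$.

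*Risk.* Riemann sums give, uniformly in $j$ and $h$,

$$\sum_iu_i\,\partial_t^k(A_{ij}^2)=\frac{(-1)^k}{nh}\Big\{(u/f)(x_j)\int K^2+o(1)\Big\},\qquad k=0,1,2.$$

Therefore

$$M^{(k)}=(-1)^kv_nh^{-1}+4^kb_0nh^4+o(h^{-1}+nh^4),$$

where

$$v_n=\frac1n\sum_j\sigma_j^2(u/f)(x_j)\int K^2\asymp1,\qquad b_0=\frac14\Big(\int x^2K\Big)^2\int\frac{((mf)'')^2u}f>0.$$

Thus $M\asymp h^{-1}+nh^4$, and the preceding bounds give (C2). Also $M''\ge M/2$ for large $n$, which gives (C3) with $N\asymp e^{-t_0}\asymp n^{1/5}$. Finally, $K_1\not\equiv0$ implies $s^2\ge c\|H\|_F^2\ge cN$ on $J$, completing (C4).

Here $\delta\asymp n^{-1/10}$ and $\rho\asymp n^{-3/10}$. Theorems 5.1, 6.1 and 6.2 give the stated rates. ■

For splines, Girard (2010) gives heuristics and outlines a proof for equispaced designs. The next result needs no equivalent kernel, and the design enters only through the stated conditions.

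**Corollary 7.1.** *Let $U=I$ and $A_h=(I+h\Omega)^{-1}$, with $\Omega$ symmetric and nonnegative definite. Assume (C1), and assume (C3) for the exact risk $M=E\Delta$. Suppose that, over the range of $h$,*

$$\max_i[A_h]_{ii}\le CM/n,\qquad\|A_hm\|_\infty\le C.$$

*Then Theorems 5.1, 6.1 and 6.2 hold with*

$$\omega_1=N^{-1/2}+N/\sqrt n,\qquad\omega_2=N^{-1}+N/\sqrt n.$$

Proof: Take $\Pi=I$ and $\tilde\beta=0$. We have $0\le A\le I$ and $A'=-A(I-A)$. For $1\le k\le3$ there are therefore fixed polynomials $p_k,q_k$ such that

$$A^{(k)}=Ap_k(A),\qquad\beta^{(k)}=Aq_k(A)\beta.$$

By the spectral theorem, for $0\le k\le3$, the $i$th diagonal entry and squared row norm of $A^{(k)}$ are $O(A_{ii})$. For $k\ge1$ we also get $|\beta_i^{(k)}|\le C\sqrt{A_{ii}}\,\|\beta\|\le CM/\sqrt n$. This proves (C2).

The third derivatives give the Hölder condition with $\gamma=1$, and $H$ is symmetric. Since $A''=(2A-I)A'$, we have $\|A''\|_F\le\|A'\|_F$ and $\|\beta''\|\le\|\beta'\|$. On $J$ it follows that
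$$cN\le M''\le C(s^2+s\sqrt N),$$
which forces $s^2\ge cN$. ■

As an example, let $\Omega$ have eigenvalues $k^{2p}$, $1\le k\le n$, with $p>1/2$, and orthonormal eigenvectors whose entries are $O(n^{-1/2})$. Let the error variances be equal, and let $m$ have coefficients $\pm\sqrt n\,k^{-r-1/2}$ in this basis, where $1/2<r<2p$. Take $n^{\epsilon_0}\le h^{-1/(2p)}\le n^{1-\epsilon_0}$ with $\epsilon_0$ small.

Riemann sums show that the variance and the squared bias, together with their first two derivatives in $t$, are asymptotic to those of $c_1h^{-1/(2p)}$ and $c_2nh^{r/p}$. Moreover $A_{ii}\le Ch^{-1/(2p)}/n$, and $\|m\|_\infty+\|A_hm\|_\infty\le C\sum k^{-r-1/2}$. The corollary applies with $N\asymp n^{1/(2r+1)}$, so it covers means much rougher than those of Section 2.

## 8. Discussion and further remarks

**Remark 8.1.** *The one-sided correction is needed in general.* In the kernel setting with common variance $\sigma^2$, a Riemann sum gives

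$$\mathrm{tr}[(H\Sigma)^3]=-\sigma^6e^{-t_0}(K_1*K_1*K_1)(0)\int u^3+o(N).$$

If this convolution is nonzero, then $|k_3|\asymp n^{-1/10}$. By (6.2), the supremum over $\alpha$ of the uncorrected one-sided coverage error is then of exact order $n^{-1/10}$.

**Remark 8.2.** *Cost.* At each trial bandwidth, a draw requires one extra application of $A_h$. The function $G$ is shared by all draws. Unlike Girard's fast randomized criteria, (1.3) needs $G$ itself, and hence the exact leverages or trace.

**Remark 8.3.** *Limitations.* The smoothing parameter is scalar, and the risk must have a well separated, nondegenerate minimum with $n^c\le N\le n^{1/2-c}$. We have verified this for the kernel setting and for the spline example; for other splines it is a hypothesis. We do not claim that the factors $n^\eta$ or the term $\rho$ are necessary. All results are asymptotic, and their accuracy at moderate sample sizes has not been tested here.

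## References

BATES, S., HASTIE, T. and TIBSHIRANI, R. (2024). Cross-validation: what does it estimate and how well does it do it? J.A.S.A. **119** 1434-1445.

BELLEC, P.C. and ZHANG, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist. **49** 1864-1903.

BICKEL, P.J., GÖTZE, F. and VAN ZWET, W.R. (1986). The Edgeworth expansion for U-statistics of degree two. Ann. Statist. **14** 1463-1484.

CAO, S. and STRINGER, A. (2026). Fast computation of nested cross-validation for penalized regression. arXiv:2609.04126.

EFRON, B. (1987). Better bootstrap confidence intervals. J.A.S.A. **82** 171-185.

FELLER, W. (1971). An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley, New York.

GIRARD, D.A. (1998). Asymptotic comparison of (partial) cross-validation, GCV and randomized GCV in nonparametric regression. Ann. Statist. **26** 315-334.

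GIRARD, D.A. (2010). Estimating the accuracy of (local) cross-validation via randomised GCV choices in kernel or smoothing spline regression. J. Nonparametr. Statist. **22** 41-64. (Statements and numbering are cited from the version hal-00120843v1.)

HALL, P. (1986). On the number of bootstrap simulations required to construct a confidence interval. Ann. Statist. **14** 1453-1462.

HALL, P. (1992). The Bootstrap and Edgeworth Expansion. Springer, New York.

HÄRDLE, W., HALL, P. and MARRON, J.S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? J.A.S.A. **83** 86-101.

JIN, Z., YING, Z. and WEI, L.J. (2001). A simple resampling method by perturbing the minimand. Biometrika **88** 381-390.

NYCHKA, D. (1991). Choosing a range for the amount of smoothing in nonparametric regression. J.A.S.A. **86** 653-664.

PARZEN, M.I., WEI, L.J. and YING, Z. (1994). A resampling method based on pivotal estimating functions. Biometrika **81** 341-350.

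STEIN, C.M. (1981). Estimation of the mean of a multivariate normal distribution. Ann. Statist. **9** 1135-1151.

WHITTLE, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. Theory Probab. Appl. **5** 302-305.

WU, C.F.J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. Ann. Statist. **14** 1261-1295.
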